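\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Resolution Can Refute a Product\\ Almost as Cheaply as a Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The product of two sets of clauses on disjoint variables consists of all disjunctions of a clause of the first and a clause of the second. Liberatore showed that this operation multiplies the sizes of optimal backtracking trees, and that a companion operation, the sum, adds them. He left both properties open for resolution. The property of the sum carries over. We show that the property of the product fails by nearly the largest possible margin, for both regular and general resolution: there are two formulae that need $N$ steps each and whose product has a refutation of $O(N\log\log N)$ steps. No such product can be refuted in fewer than $2N$. For every fixed $k$ there are also Horn formulae whose smallest unsatisfiable subsets have $N$ clauses and whose $k$-th power has a refutation of $O(N\log^{k-1}N)$ steps, while backtracking needs $N^k-1$. Finally, for formulae on $n$ variables that need $2^{\Omega(n)}$ steps, we determine the resolution size of all powers up to a polynomial.
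\end{abstract}

\section{Introduction}

Hardness results about optimal proofs require ways of combining formulae while keeping track of the size of their proofs. Liberatore~\cite{lib} uses three such operations on formulae $F$ and $H$ with no common variable: the union $F\cup H$, the sum $F+_xH$, and the product
\[
F\cdot H=\{\gamma\vee\delta \mid \gamma\in F,\ \delta\in H\}.
\]
On optimal backtracking trees they act essentially as minimum, addition and multiplication. In the section on regular resolution he shows that the union still gives the minimum, and leaves the other two cases open.

The sum is easily settled. The product is a direct product question for proofs that are DAGs: a refutation of $F\cdot H$ has to find a falsified clause in each of two independent formulae. Suppose that each of them needs $N$ steps. The product then needs at least $2N$, and backtracking needs at least $N^2$. The natural resolution proof refutes $F$ and then refutes $H$ once for each clause of $F$. If $F$ has few clauses, this already shows that sizes do not multiply. But a formula that needs $N$ steps has at least $\log N$ clauses, so this proof never has fewer than $N\log N$ steps. If every unsatisfiable subset of $F$ has $N$ clauses, it has at least $N^2$.

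One may expect this cost to be necessary, since some falsified clause of one formula has to be remembered while the other is refuted. We show that it is not. The following results hold for both regular and general resolution.

\begin{enumerate}
\item There are formulae that need $N$ steps each and whose product needs only $O(N\log\log N)$ (Theorem~\ref{main}). This is our main result, and it is optimal up to the factor $O(\log\log N)$.

\item For every fixed $k$, there are Horn formulae whose smallest unsatisfiable subsets have $N$ clauses and whose $k$-th power needs only $O(N\log^{k-1}N)$ steps (Theorem~\ref{horn}). On one copy of such a formula, resolution has no advantage over backtracking.

\item For every unsatisfiable formula without the empty clause, the resolution size of the $k$-th power is $\tau^{k+o(k)}$ as $k$ grows, where $\tau$ is its fractional cover number. If the formula has $n$ variables and needs $2^{\Omega(n)}$ steps, this size is $(2^n\tau^k)^{\Theta(1)}$ for all $k$ (Theorem~\ref{many} and Corollary~\ref{law}).
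\end{enumerate}

The examples are obtained by the probabilistic method.

Section~\ref{prel} contains the definitions and the elementary bounds. Section~\ref{sechorn} deals with Horn formulae, Section~\ref{sectwo} gives the main construction, and Section~\ref{secmany} treats powers with many factors. Earlier work and the remaining questions are discussed in Section~\ref{concl}.

\section{Preliminaries}
\label{prel}

A formula is a set of non-tautological clauses. The empty clause is $\bot$. A partial interpretation is a consistent set of literals, and $F|I$ is the formula $F$ simplified by $I$. We write $l\vee F$ for $\{l\vee\gamma\mid\gamma\in F\}$. A \emph{copy} of a formula is always on new variables, and $F^k$ is the product of $k$ copies of $F$. The symbol $\log$ denotes the logarithm in base two.

We use the Chernoff bound in the following form: a sum of independent $0/1$ variables of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

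\subsection{Resolution and Search DAGs}

We denote by $s(F)$ the least number of resolution steps in a refutation of $F$, and by $s_B(F)$ the least number of branching nodes in a backtracking tree of $F$. A refutation is regular if no variable is resolved twice along a path. \emph{Every statement about $s$ holds both when $s$ refers throughout to general resolution and when it refers throughout to regular resolution.} In both cases $s(F)\le s_B(F)$.

It is convenient to read refutations from the root, as in~\cite{pud}.

\begin{definition}
A search DAG of $F$ is a rooted DAG in which each node $\nu$ carries a partial interpretation $I_\nu$, such that:
\begin{enumerate}
\item the interpretation of the root is empty;
\item an internal node $\nu$ queries a variable $y$ not assigned by $I_\nu$, and its two children carry subsets of $I_\nu\cup\{\neg y\}$ and of $I_\nu\cup\{y\}$;
\item the interpretation of each leaf falsifies a clause of $F$.
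\end{enumerate}
Its size is the number of internal nodes. It is regular if no path queries a variable twice.
\end{definition}

Negating the clauses of a refutation gives a search DAG. Conversely, going up from the leaves, each node of a search DAG gets a clause it falsifies: either the clause of a child, or the resolvent of the clauses of the children on the queried variable. Both translations preserve regularity, so $s(F)$ is the least size of a search DAG. When $s$ refers to regular resolution, all search DAGs are understood to be regular.

A search DAG of size $S$ has at most $S+1$ leaves. We describe search DAGs by saying which variables are queried and which literals are kept. To \emph{keep a falsified clause} is to keep the negations of its literals.

\subsection{Unions, Sums and Products}

\begin{lemma}
\label{local}
Let $\Pi$ be a search DAG of $F$, and let $F|J=K_1\cup\dots\cup K_l$, where the $K_i$ have pairwise disjoint variables. For some $i$, at least $s(K_i)$ nodes of $\Pi$ query a variable of $K_i$.
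\end{lemma}

\begin{proof}
Answering the queries on the variables of $J$ according to $J$ leaves a search DAG of $F|J$. Translate it into a refutation. Distinct steps come from distinct nodes of $\Pi$, and each resolves the variable that its node queries. No step combines clauses of different $K_i$. The derivation of $\bot$ is therefore a refutation of a single $K_i$.
\end{proof}

With $J$ empty, this gives $s(F\cup H)=\min(s(F),s(H))$ for formulae on disjoint variables, as noted in~\cite{lib}. The sum is $F+_xH=(x\vee F)\cup(\neg x\vee H)$, where $x$ is new. Resolving $x$ away in all possible ways turns the sum into the product.

\begin{lemma}
\label{basic}
If $F$ and $H$ are unsatisfiable and have disjoint variables, then
\begin{gather*}
s(F+_xH)=s(F)+s(H)+1,\\
s(F)+s(H)\ \le\ s(F\cdot H)\ \le\ s(F)+|F|\,s(H).
\end{gather*}
\end{lemma}

\begin{proof}
The two values of $x$ turn the sum into $F$ and into $H$. By Lemma~\ref{local}, a search DAG of the sum has at least $s(F)$ nodes that query variables of $F$ and at least $s(H)$ that query variables of $H$. It also queries $x$, which occurs in every clause. Querying $x$ first attains this bound.

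Any interpretation of the variables of one factor turns the product into the other factor, so its lower bound follows in the same way. For the upper bound, run a search DAG of $F$, keep only the falsified clause, and run a search DAG of $H$.
\end{proof}

For backtracking, Liberatore~\cite{lib} proves under the same assumptions that
\begin{equation}
\label{mult}
s_B(F\cdot H)+1=(s_B(F)+1)(s_B(H)+1).
\end{equation}

\subsection{Hard Formulae}

Chv\'atal and Szemer\'edi~\cite{cs} proved that, for some $\varepsilon>0$, a random set of $64n$ three-literal clauses on $n$ variables has no resolution refutation with fewer than $(1+\varepsilon)^n$ clauses, with probability tending to one.

\begin{lemma}
\label{random}
There is a constant $0<c<1$ such that, for all large $m$, some set $R_m$ of $m$ three-literal clauses on at most $m$ variables has the following properties:
\begin{enumerate}
\item $s(R_m)\ge 2^{cm}$;
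\item every total interpretation falsifies at least $m/16$ of its clauses;
\item every subset of at most $cm$ clauses is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $m$ random clauses on $n=\lceil m/64\rceil$ variables. With probability tending to one they are distinct and, by the theorem just cited, have the first property. The second fails with probability at most $2^ne^{-m/64}=o(1)$. An unsatisfiable set of $h$ three-literal clauses has a backtracking tree of size less than $8^h$. The third property therefore follows from the first, after dividing $c$ by three.
\end{proof}

\begin{lemma}
\label{tune}
For every integer $N\ge2$ there is a formula $K_N$ of $O(\log N)$ clauses with $N\le s(K_N)\le 2N$.
\end{lemma}

\begin{proof}
Start from $K=R_m$, where $m=O(\log N)$ and $s(K)\ge N$. For any variable $y$ we have $s(K)\le s(K|\{y\})+s(K|\{\neg y\})+1$. As long as $s(K)>2N$, we can therefore set a variable and still have $s\ge N$. The process stops, since each step removes a variable.
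\end{proof}

By Lemma~\ref{basic}, $s(K_N^2)=O(N\log N)$. That lemma cannot give less. A minimally unsatisfiable formula has fewer variables than clauses~\cite{al}, so $s(F)\ge N$ implies $|F|\ge\log N$.

\section{Horn Formulae}
\label{sechorn}

The example $K_N$ is cheap to multiply because it has few clauses. We now show that a product can be cheap even when every refutation of a factor uses many clauses. The idea is to let the searches in the $k$ factors move together through the same graph, so that one position is remembered instead of $k$.

\begin{lemma}
\label{expander}
Let $D\ge4$, and let $V_0,\dots,V_h$ be disjoint sets with $|V_l|=16D^42^l$. Each element of $V_l$, for $l<h$, can be given a list of $D$ successors in $V_{l+1}$ so that every $S\subseteq V_l$ with $|S|\le2^l$ has at least $(D-2)|S|$ distinct successors.
\end{lemma}

\begin{proof}
Choose all entries uniformly and independently. Let $n=|V_l|$ and $\sigma=|S|$. Each of the $D\sigma$ entries in the lists of $S$ repeats an earlier one with conditional probability at most $D\sigma/n$. The probability that some set of size $\sigma\le 2^l$ has at least $2\sigma$ repetitions is at most
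\[
\binom n\sigma\binom{D\sigma}{2\sigma}\Bigl(\frac{D\sigma}n\Bigr)^{2\sigma}
\le\Bigl(\frac{e^3D^4\sigma}{4n}\Bigr)^\sigma<3^{-\sigma}.
\]
The sum over $\sigma\ge1$ is less than one. Suitable lists therefore exist for each $l$.
\end{proof}

\begin{theorem}
\label{horn}
Fix $k\ge1$. For every power of two $N\ge2$ there is an unsatisfiable Horn formula $F$, all of whose unsatisfiable subsets have at least $N$ clauses, such that
\[
s(F)=s_B(F)=N-1,\qquad s_B(F^k)=N^k-1,\qquad s(F^k)=O(N\log^{k-1}N).
\]
\end{theorem}

\begin{proof}
We define a formula $F_{k,h}$ for $N=2^h$, by induction on $k$. Let $F_{k,0}=\{\bot\}$. For $h\ge1$, let
\[
F_{1,h}=\{y_1,\ \neg y_1\vee y_2,\ \dots,\ \neg y_{N-2}\vee y_{N-1},\ \neg y_{N-1}\}.
\]

Let $k\ge2$ and $h\ge1$, and apply Lemma~\ref{expander} with $D=4^k$. Make each $w\in V_l$, for $l<h$, the root of a complete $4$-ary tree of depth $k$. Identify the $D$ leaves of this tree with the entries of the list of $w$. The internal vertices of the tree are \emph{gates} of level $l$. Those at depth $i-1$ have \emph{type} $i$, for $1\le i\le k$. The vertices of $V_h$ have level $h$ and no children. Fix a vertex $r\in V_0$.

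For $1\le i\le k$, the formula $F_i$ has a variable $p_z$ for each vertex $z$, and the following clauses:
\begin{enumerate}
\item $p_z\vee\neg p_{z_1}\vee\dots\vee\neg p_{z_4}$, for each gate $z$ of type $i$ with children $z_1,\dots,z_4$;
\item $p_z\vee\neg p_{z'}$, for each gate $z$ of another type and each child $z'$ of it;
\item for each vertex $z$ of level $l$, a private copy of $F_{k-1,h-l}$, with $p_z$ added to every clause that has no positive literal.
\end{enumerate}
We then set $p_r$ to false, which only deletes its occurrences. The formula $F_{k,h}$ is the union of $F_1,\dots,F_k$, written on disjoint variables. It is Horn and contains a copy of $F_{k-1,h}$, hence one of $F_{1,h}$. Therefore $s_B(F_{k,h})\le N-1$.

\medskip\noindent\emph{Unsatisfiable subsets.}
It is enough to consider an unsatisfiable $\Phi\subseteq F_i$. Call a vertex of level $l$ \emph{direct} if $\Phi$ contains at least $2^{h-l}$ clauses of its private copy. Let $X$ be the least set that contains the direct vertices, the gates of type $i$ with all children in $X$, and the other gates with some child in $X$.

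We claim that $r\in X$. Otherwise, make $p_z$ true exactly when $z\in X$. This satisfies the clauses of the first two kinds. The private copy of a direct vertex is satisfied by making all its variables true. The part of $\Phi$ in any other private copy is satisfiable by induction. So $\Phi$ would be satisfiable.

We define sets $S_l\subseteq X\cap V_l$ with $|S_l|\le2^l$, starting from $S_0=\{r\}$. Let $B_l$ be the set of members of $S_l$ whose tree contains a direct gate. The tree of each $w\in S_l\setminus B_l$ has at least four leaf positions in $X$, because every path through it meets a gate of type $i$. The lists of $S_l\setminus B_l$ contain at most $2|S_l\setminus B_l|$ repetitions. We can therefore choose $S_{l+1}\subseteq X\cap V_{l+1}$ of size exactly $2|S_l\setminus B_l|$. The members of $S_h$ are direct, and the private copies are disjoint. Hence
\[
|\Phi|\ \ge\ \sum_{l<h}2^{h-l}|B_l|+|S_h|\ =\ 2^h.
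\]
A refutation thus has at least $N$ leaves, which gives $s(F_{k,h})=s_B(F_{k,h})=N-1$. The value of $s_B$ on the $k$-th power follows from (\ref{mult}).

\medskip\noindent\emph{The refutation of the power.}
In the $i$-th factor we use only $F_i$. For each vertex $z$ that is reached, the search DAG has a node where $p_z$ is false in all $k$ factors and nothing else is kept. The node of $r$ is the root. The nodes of the vertices of $V_h$ are leaves.

Let $z$ be a gate of type $i$ and level $l$. In the $i$-th factor, query the variables of the children of $z$ until some $p_{z'}$ is false. Then query $p_{z'}$ in the other factors. If it is false in all of them, go to the node of $z'$.

This takes at most $4k$ internal nodes and can fail in at most $4k$ ways. Each failure falsifies a clause of one factor. We then keep that clause, keep $p_z$ false in the other $k-1$ factors, and run the search DAG of $(F_{k-1,h-l})^{k-1}$ on their private copies at $z$.

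No variable is queried twice on a path. The size $T_k(h)$ of this DAG satisfies $T_1(h)=2^h-1$ and
\[
T_k(h)\le\sum_{l<h}16D^42^l\cdot D\cdot4k\,\bigl(1+T_{k-1}(h-l)\bigr).
\]
By induction, $T_k(h)=O(2^hh^{k-1})$ for fixed $k$.
\end{proof}

\section{Products of Two Formulae}
\label{sectwo}

For two factors, both examples given so far have refutations of size $O(N\log N)$. In this section the logarithm is replaced by a double logarithm.

\begin{theorem}
\label{main}
For all large $N$ there is an unsatisfiable formula $G$ with $s(G)\ge N$ and $s(G^2)=O(N\log\log N)$.
\end{theorem}

We build two formulae $F$ and $H$ and take their union. The search DAG of $F\cdot H$ refutes $F$ twice. The first falsified clause of $F$ is kept only during a short initial part of the search in $H$, and is then discarded. The long part of that search ends with many falsified clauses of $H$ at once. Each of them is paired with its own small piece of a second refutation of $F$. Most of the work is in proving that $H$, in spite of this redundancy, has no shorter refutation.

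\subsection{The Formulae}

We first fix some constants. Let $c$ be as in Lemma~\ref{random}. Choose $0<\theta<1$ with $(27e/\theta)^\theta\le2^{c/2}$, and an integer $q$ with $q^\theta\ge4$. Let $L=\lceil4\log(2q)\rceil$, $d=3L$ and $\eta=1/2000$. For large $N$, let
\begin{gather*}
b=\lceil(\log N)/L\rceil,\qquad m=\lceil(3/c)\log b\rceil,\qquad a=\lceil\sqrt{8m}/\eta\rceil,\qquad v=a^2,\\
Z=R_b,\qquad Q=R_m,\qquad W=R_a,\qquad t=s(Q),\qquad E=\lceil N/(vt)\rceil.
\end{gather*}
Both $m$ and $v$ are $\Theta(\log\log N)$, and
\[
b^3\le 2^{cm}\le t\le2^m=b^{O(1)},\qquad N\le Evt\le2N,\qquad (2q)^b=O(N^{1/4}).
\]
Below, $\kappa$ ranges over $Q$, $\zeta$ over $Z$, $\alpha$ and $\beta$ over $W$, and $j$ over $\{1,\dots,E\}$.

\begin{lemma}
\label{code}
There are functions $w_1,\dots,w_E:Q\times Z\to\{1,\dots,q\}$ with the following property. If $j\ne j'$, there are fewer than $d$ clauses $\kappa$ for which $w_j(\kappa,\cdot)$ and $w_{j'}(\kappa,\cdot)$ agree in more than $\theta b$ positions.
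\end{lemma}

\begin{proof}
Choose all values uniformly and independently. For given $j$, $j'$ and $\kappa$, such an agreement has probability at most $2^bq^{-\theta b}\le2^{-b}$. Since $E\le2^{Lb}$, the property fails with probability at most $E^2m^d2^{-bd}\le m^d2^{-Lb}<1$.
\end{proof}

A \emph{variant} is a pair $u=(\alpha,\beta)$; there are $v$ of them. Each variant has a copy $Q^u$ of $Q$. A \emph{block} of $u$ is a pair $(u,\kappa)$. Each block has a copy $Z^{u,\kappa}$ of $Z$ and variables $g^{u,\kappa}_{\zeta,i}$ for $1\le i\le q$, called \emph{tags}. A superscript on a clause indicates the copy it belongs to. For each $j$ there is a variable $P_j$, and there are variables $p_{j,\alpha}$ and $p_{j,u}$, called the \emph{selectors} of $j$.

The formula $H$ consists of the following clauses, where $A$ ranges over the subsets of $W$ with at least $a/16$ elements.
\begin{align}
&P_1\vee\dots\vee P_E \tag{H1}\\
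&\neg P_j\vee\textstyle\bigvee_{\alpha\in A}p_{j,\alpha} \tag{H2}\\
&\neg P_j\vee\neg p_{j,\alpha}\vee\textstyle\bigvee_{\beta\in A}p_{j,(\alpha,\beta)} \tag{H3}\\
&\neg P_j\vee\neg p_{j,u}\vee g^{u,\kappa}_{\zeta,w_j(\kappa,\zeta)} \tag{H4}\\
&\kappa^u\vee\zeta^{u,\kappa}\vee\neg g^{u,\kappa}_{\zeta,i} \tag{H5}
\end{align}
Let $\Delta_u$ be the set of the $mbq$ clauses (H5) of variant $u$, and let $\Delta=\bigcup_u\Delta_u$.

Take a block $(u,\kappa)$, a function $w:Z\to\{1,\dots,q\}$, and a total interpretation of $Z^{u,\kappa}$. The clauses (H5) of this block in which $i=w(\zeta)$ and $\zeta^{u,\kappa}$ is falsified form a set that we call an \emph{outcome} of $u$. By Lemma~\ref{random}, an outcome has at least $b/16$ elements.

The formula $F$ is $K_N\cup F_1$, where $K_N$, $F_1$ and $H$ have disjoint variables. The formula $F_1$ uses a copy $W^0$ of $W$ and a further copy $W^\alpha$ for each $\alpha$. For each $\delta\in\Delta$ it uses a variable $x_\delta$ and a copy $K^\delta$ of $K_M$, where $M=\lceil N/(vb)\rceil$. Its clauses are
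\begin{align}
&\alpha^0\vee\beta^\alpha\vee\textstyle\bigvee_{\delta\in O}x_\delta
&&\text{for each outcome $O$ of each variant $(\alpha,\beta)$,} \tag{F1}\\
&\neg x_\delta\vee K^\delta&&\text{for each $\delta\in\Delta$.} \tag{F2}
\end{align}

\subsection{Refuting the Product}

\begin{lemma}
\label{upper}
$s(F\cdot H)=O(N\log\log N)$. In particular, $F$ and $H$ are unsatisfiable.
\end{lemma}

\begin{proof}
The search DAG has five stages.

\emph{Stage 1.} Run an optimal search DAG of $K_N$ and keep only the falsified clause $\gamma$. This takes at most $2N$ nodes. There are $O(b)$ possible clauses $\gamma$.

\emph{Stage 2.} While keeping $\gamma$, do the following.
\begin{enumerate}
\item Query $P_1,P_2,\dots$ until some $P_j$ is true, and keep $P_j$.
\item Query all variables of $W^0$, and let $A$ be the set of its falsified clauses. Query $p_{j,\alpha}$ for $\alpha\in A$ until one is true. From this step, keep only that selector and the falsified clause $\alpha^0$.
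\item Do the same with $W^\alpha$ and the selectors $p_{j,(\alpha,\beta)}$. This gives a variant $u=(\alpha,\beta)$ with $p_{j,u}$ true and $\alpha^0\vee\beta^\alpha$ falsified.
\item Query the $mb$ tags $g^{u,\kappa}_{\zeta,w_j(\kappa,\zeta)}$, stopping if one is false.
\end{enumerate}
If one of the first three steps finds no true variable, or the last finds a false tag, a clause among (H1)--(H4) is falsified. Since $\gamma$ is falsified too, we are at a leaf. We have $2^a=2^{O(\sqrt{\log b})}=o(b)$, so the size of this stage is
\[
O(b)\cdot E\cdot\bigl(1+(a+1)^22^a+vmb\bigr)=O(Evmb^2)=O(Evt)=O(N).
\]

\emph{Stage 3.} Keep only the $mb$ true tags and the falsified clause $\alpha^0\vee\beta^\alpha$. In particular, $\gamma$ is discarded, so there is one node for each pair $(j,u)$. From each of these nodes run an optimal search DAG of $Q^u$. This takes $Evt\le2N$ nodes.

\emph{Stage 4.} When $\kappa^u$ is found falsified, keep only the falsified clauses $\kappa^u$ and $\alpha^0\vee\beta^\alpha$ and the true tags of the block $(u,\kappa)$. The node now depends only on $u$, $\kappa$ and the function $w_j(\kappa,\cdot)$, so there are at most $vmq^b$ such nodes. Query all variables of $Z^{u,\kappa}$. All members of an outcome $O$ are now falsified. Query $x_\delta$ for $\delta\in O$ until one is true. If none is, a clause (F1) is falsified and we are at a leaf. This stage takes at most $vm(2q)^b(b+1)=o(N)$ nodes.

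\emph{Stage 5.} Keep only the true variable $x_\delta$ and the falsified clause $\delta$, and run an optimal search DAG of $K^\delta$. Its leaves falsify both $\delta$ and a clause (F2). This takes at most $|\Delta|\cdot2M=2vmbqM=O(mN)$ nodes.

Different stages query disjoint sets of variables, and Stages 2 and 4 never repeat a query. The DAG is therefore regular if the optimal DAGs used in Stages 1, 3 and 5 are.
\end{proof}

\subsection{Hardness of the Factors}

\begin{lemma}
\label{hardF}
$s(F)=\Omega(N)$.
\end{lemma}

\begin{proof}
Since $s(K_N)\ge N$, it is enough to consider a search DAG of $F_1$. Call $\delta$ heavy if at least $M$ nodes query a variable of $K^\delta$. Call a variant $u$ heavy if $\Delta_u$ has at least $b/16$ heavy members. Call $\alpha$ heavy if more than $ca$ variants $(\alpha,\beta)$ are heavy.

Suppose that at most $ca$ clauses $\alpha$ are heavy. By Lemma~\ref{random}, we can satisfy $\alpha^0$ for all of them. For each other $\alpha$, we can satisfy $\beta^\alpha$ for all heavy variants $(\alpha,\beta)$. Make $x_\delta$ true exactly when $\delta$ is not heavy.

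Every outcome of a non-heavy variant has a non-heavy member, so all clauses (F1) are satisfied. What remains of $F_1$ is the union of the formulae $K^\delta$ with $\delta$ not heavy. This contradicts Lemma~\ref{local}. The size of the DAG is therefore at least $(ca)^2(b/16)M\ge c^2N/16$.
\end{proof}

For $H$ we need a way of answering queries on a hard subformula as long as the search stays in a small set of nodes.

\begin{definition}
Let $\Pi$ be a search DAG of some formula, $\mathcal N$ a set of its nodes, $K$ an unsatisfiable set of three-literal clauses, and $h\ge1$. A clause is visible from a node $\nu$ if it is falsified at some leaf reachable from $\nu$, possibly $\nu$ itself. The nodes that are safe for $K$ are defined from the leaves up:
\begin{enumerate}
\item a leaf $\nu$, or a node $\nu\notin\mathcal N$, is safe if every set of at most $h$ clauses of $K$ visible from $\nu$ is satisfied by some extension of $I_\nu$;
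\item an internal node of $\mathcal N$ that queries a variable of $K$ is safe if at least one child is;
\item any other internal node of $\mathcal N$ is safe if both children are.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{safe}
Suppose that $\ell$ nodes of $\mathcal N$ query a variable of $K$, and that
\[
s(K)>\ell+\sum_{i\le h}\binom{|K|}{i}27^i .
\]
Then every node whose interpretation assigns no variable of $K$ is safe for $K$.
\end{lemma}

\begin{proof}
Suppose that such a node is not safe. Starting from it, follow both children at the queries on $K$, and one unsafe child at the other queries. Stop at leaves and at nodes outside $\mathcal N$. All nodes reached are unsafe. Restrict their interpretations to the variables of $K$, and bypass the nodes where a single child was followed. At most $\ell$ queries remain, and the first node has the empty interpretation.

Each node $\nu$ where we stopped has a set $\Gamma\subseteq K$ of at most $h$ visible clauses that no extension of $I_\nu$ satisfies. From $\nu$, keep only the values of the variables of $\Gamma$, and query its unassigned variables in a fixed order. This falsifies a clause of $\Gamma$. Each added node is determined by $\Gamma$ and a partial interpretation of its at most $3|\Gamma|$ variables. After merging equal nodes, at most $\sum_{i\le h}\binom{|K|}{i}27^i$ have been added.

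A variable queried in the part added at $\nu$ is unassigned at $\nu$, and is assigned at a leaf of $\Pi$ below $\nu$. So $\Pi$ queries it at or below $\nu$ and, if $\Pi$ is regular, nowhere above $\nu$. Regularity is thus preserved. We have built a search DAG of $K$ of size less than $s(K)$, a contradiction.
\end{proof}

\begin{lemma}
\label{hardH}
$s(H)=\Omega(N)$.
\end{lemma}

\begin{proof}
Suppose that a search DAG $\Pi$ of $H$ has at most $\eta Evt/24$ nodes, leaves included. We choose a partial interpretation $J$, and then build a path of $\Pi$ that ends in a leaf where no clause of $H$ is falsified.

\medskip\noindent\emph{Choosing an index.}
The random partial interpretation $J_1$ is defined as follows. Choose $j$ uniformly. Make $P_j$ true and all other $P_{j'}$ false. Give independent uniform values to the selectors of all $j'\ne j$. Make $g^{u,\kappa}_{\zeta,i}$ false whenever $i\ne w_j(\kappa,\zeta)$. The remaining tags of a variant $u$, together with the variables of $Q^u$ and of all $Z^{u,\kappa}$, are the \emph{proper} variables of $u$.

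A block is \emph{full} at $\nu$ if $I_\nu$ makes more than $\theta b$ of its tags true. Let $\mathcal N$ be the set of nodes $\nu$ such that $I_\nu$ is consistent with $J_1$ and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\nu$ queries a selector of $j$;
\item[(ii)] $I_\nu$ assigns a selector of $j$;
\item[(iii)] some variant has at least $d$ full blocks at $\nu$.
\end{enumerate}
Each case puts a given node in $\mathcal N$ with probability at most $1/E$. This is clear for (i). For (ii), if $I_\nu$ assigns selectors of $n\ge1$ different indices, the probability is at most $(n/E)2^{-(n-1)}\le1/E$. For (iii), consistency with $J_1$ forces all true tags to agree with $w_j$. By Lemma~\ref{code}, this is possible for at most one $j$. The expected size of $\mathcal N$ is therefore at most $\eta vt/8$.

\medskip\noindent\emph{Killing variants.}
We extend $J_1$ to $J$ by \emph{killing} each variant independently with probability $\eta$. If $u$ is killed, the variables of $Q^u$ and of all $Z^{u,\kappa}$ get uniform values. Each proper tag $g^{u,\kappa}_{\zeta,i}$ is then made false if $\zeta^{u,\kappa}$ is falsified, and gets a uniform value otherwise. This satisfies $\Delta_u$, and each proper variable of $u$ takes each value with probability at least $1/4$.

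A node \emph{touches} $u$ if its interpretation assigns a proper variable of $u$. Given $J_1$, a node that touches at least $\eta v$ variants is consistent with $J$ with probability at most
\[
(1-\eta/4)^{\eta v}\le e^{-\eta^2v/4}\le e^{-2m}.
\]
Note that $vt\,e^{-2m}=o(1)$. By Markov's inequality, each of the following holds with probability at least $3/4$, so we can fix $J$ for which all three hold:
\begin{enumerate}
\item[(a)] $|\mathcal N|\le\eta vt/2$;
\item[(b)] at most $4\eta v$ variants are killed;
\item[(c)] every node of $\mathcal N$ consistent with $J$ touches fewer than $\eta v$ variants.
\end{enumerate}

Call $u$ \emph{overloaded} if more than $t/2$ nodes of $\mathcal N$ query a variable of $Q^u$. By (a), at most $\eta v$ variants are overloaded. A variant is \emph{available} at a node if it is not killed, not overloaded, and not touched by that node. At a node of $\mathcal N$ consistent with $J$, at most $6\eta v<v/256$ variants are unavailable.

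We use safety with respect to $\mathcal N$, taking $h=d-1$ for each $Q^u$ and $h=\theta b$ for each $Z^{u,\kappa}$. For large $N$,
\[
t/2+d(27m)^d<t=s(Q),\qquad |\mathcal N|+(27e/\theta)^{\theta b}\le b^{O(1)}+2^{cb/2}<s(Z).
\]
By Lemma~\ref{safe}, a node at which $u$ is available is safe for $Q^u$ and for all $Z^{u,\kappa}$.

\medskip\noindent\emph{The path.}
We walk down from the root, keeping the interpretation of the current node $\nu$ consistent with $J$. Each variant is either \emph{active} or \emph{inactive}, and outside $\mathcal N$ all are inactive. We maintain two conditions.
\begin{itemize}
\item If $u$ is active, then $\nu$ is safe for $Q^u$ and for all $Z^{u,\kappa}$, and $I_\nu$ makes no proper tag of $u$ false.
\item If $u$ is inactive, it has a \emph{witness}. This is a total interpretation of its proper variables, consistent with $I_\nu$ and $J$, that together with $J$ satisfies all clauses of $\Delta_u$ visible from $\nu$.
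\end{itemize}
Initially all variants are inactive. The witness of a killed variant is given by $J$, and that of any other variant makes all its tags false.

\emph{Entering $\mathcal N$.} Suppose that the path starts in $\mathcal N$, or enters it from outside, at a node $\nu$. Then $I_\nu$ assigns no selector of $j$, since the previous node, if any, neither assigns nor queries one. We activate all variants that are available at $\nu$; the first condition holds for them.

We also fix values for the selectors of $j$, to be used until the path leaves $\mathcal N$. The selector $p_{j,u}$ is true exactly when $u$ is active. The selector $p_{j,\alpha}$ is true exactly when fewer than $a/16$ variants $(\alpha,\beta)$ are inactive. These values satisfy the clauses (H3) of index $j$. Fewer than $a^2/256$ variants are inactive, so fewer than $a/16$ selectors $p_{j,\alpha}$ are false. The clauses (H2) of index $j$ are therefore satisfied as well.

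\emph{Answering a query.} A variable assigned by $J$ gets its value in $J$. A selector of $j$ can only be queried inside $\mathcal N$, and gets the value just fixed. A proper variable of an inactive variant gets its value in the witness. A proper tag of an active variant is answered true. On a variable of $Q^u$ or $Z^{u,\kappa}$ with $u$ active, we move to a child that is safe for that formula. These formulae have disjoint variables, so by the definition of safety both conditions are preserved in all cases.

\emph{Leaving $\mathcal N$.} Suppose that the path moves from $\mathcal N$ to a node $\nu\notin\mathcal N$, and let $u$ be active. Since (iii) fails at $\nu$, at most $d-1$ blocks of $u$ are full. As $\nu$ is safe for $Q^u$, we can extend $I_\nu$ to the variables of $Q^u$ so as to satisfy every visible $\kappa^u$ whose block is full.

A block that is not full has at most $\theta b$ true tags. As $\nu$ is safe for $Z^{u,\kappa}$, we can extend $I_\nu$ to its variables so as to satisfy every visible $\zeta^{u,\kappa}$ that has a true tag. We make the unassigned tags of $u$ false, and set its remaining variables arbitrarily.

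If a clause (H5) is visible, so are its parts $\kappa^u$ and $\zeta^{u,\kappa}$. The interpretation just built is therefore a witness, and we make $u$ inactive.

\medskip\noindent\emph{The leaf.}
The path ends in a leaf $\nu$, which must falsify a clause of $H$. The clause (H1) and the clauses (H2)--(H4) of indices other than $j$ are satisfied by $J$.

A clause (H2)--(H4) of index $j$ contains a selector of $j$. If it is falsified, then $\nu\in\mathcal N$, and the selectors of $j$ assigned at $\nu$ have the values fixed at the last entry into $\mathcal N$. These values satisfy (H2) and (H3). Falsifying (H4) would require a false proper tag in an active variant, which the first condition excludes.

A clause (H5) falsified at $\nu$ is visible from $\nu$. Its variant $u$ cannot be inactive, because of the witness. It cannot be active either, since a leaf that is safe for $Q^u$ falsifies no clause $\kappa^u$.

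This contradiction shows that $2s(H)+1>\eta Evt/24\ge\eta N/24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $G=F\cup H$. By Lemmas~\ref{hardF} and~\ref{hardH}, $s(G)=\min(s(F),s(H))=\Omega(N)$. The formula $G^2$ contains a copy of $F\cdot H$, so $s(G^2)=O(N\log\log N)$ by Lemma~\ref{upper}. Replacing $N$ by a suitable constant multiple of it gives $s(G)\ge N$.
\end{proof}

\section{Products of Many Formulae}
\label{secmany}

By (\ref{mult}), each further copy of $F$ multiplies the number of leaves of an optimal backtracking tree by $s_B(F)+1$. For resolution, this role is taken by a quantity that does not refer to proofs.

\begin{definition}
The fractional cover number $\tau(F)$ of an unsatisfiable formula is the least total of nonnegative weights on its clauses such that every total interpretation falsifies clauses of total weight at least one.
\end{definition}

If $F$ has $n$ variables and $\bot\notin F$, then $2\le\tau(F)\le2^n$.

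\begin{theorem}
\label{many}
Let $F$ be an unsatisfiable formula on $n$ variables with $\bot\notin F$, and let $\tau=\tau(F)$. For all $k\ge1$,
\[
\max\bigl(s(F),\ \tau^k-1\bigr)\ \le\ s(F^k)\ \le\ 2^{O(n)}\tau^{O(k)},
\]
where the constants are absolute. Moreover, $\lim_{k\to\infty}s(F^k)^{1/k}=\tau$.
\end{theorem}

\begin{proof}
By Lemma~\ref{basic}, $s(F^k)$ does not decrease with $k$. By linear programming duality, there is a distribution on interpretations under which each clause of $F$ is falsified with probability at most $1/\tau$. Under $k$ independent copies of it, each clause of $F^k$ is falsified with probability at most $\tau^{-k}$. A refutation thus has at least $\tau^k$ leaves. This proves the lower bound.

If $\Phi$ is an unsatisfiable subset of $F^l$, repeated use of Lemma~\ref{basic} gives
\begin{equation}
\label{blocks}
s(F^k)\le s(\Phi)\,|\Phi|^{\lceil k/l\rceil}.
\end{equation}
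Dividing the optimal weights by $\tau$ gives a distribution on the clauses of $F$. Each interpretation falsifies a clause drawn from it with probability at least $1/\tau$.

\medskip\noindent\emph{The limit.}
Draw $\lceil nl\tau^l\rceil$ clauses of $F^l$ from the product distribution. A given interpretation satisfies all of them with probability at most $e^{-nl}$, so some draw is unsatisfiable. By (\ref{blocks}), $\limsup_k s(F^k)^{1/k}\le(2nl)^{1/l}\tau$ for every $l$. The limit is therefore $\tau$.

\medskip\noindent\emph{The upper bound.}
The subsets just drawn are only known to have refutations of size $2^{nl}$. We need small subsets with refutations of size $2^{O(n)}$.

A \emph{$t$-selection} for a formula is a list of $M$ of its clauses, repetitions allowed, together with a regular search DAG in which every leaf falsifies at least $t$ entries. Let $r=M/t$ and $y=\ln(er)\ge1$. By keeping only $t$ falsified entries at each leaf, we may assume that the number of leaves is at most $\binom Mt\le e^{ty}$.

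Let $t_0$ be the largest power of four not exceeding $n/\log\tau$. Draw $\lceil8n\tau\rceil$ clauses of $F$. By the Chernoff bound, an interpretation falsifies fewer than $4n$ of them with probability at most $e^{-n}$. Some draw, with the complete tree on $n$ variables, is therefore a $t_0$-selection for $F$. It has $r_0\le36\tau\log\tau$. Hence $y_0=O(\log\tau)$ and $t_0y_0=O(n)$.

Suppose that $\Phi$ has a $t$-selection of size $S$, where $t\ge4$ is a power of four. Run its DAG on one copy of $\Phi$ and then, from each leaf, on a second copy. The result has size at most $S(1+e^{ty})\le Se^{2ty}$ and at most $e^{2ty}$ leaves. Each leaf falsifies at least a fraction $1/r^2$ of all pairs of entries.

Draw $\lceil24tr^2y\rceil$ pairs uniformly. A given leaf falsifies fewer than $12ty$ of them with probability at most $e^{-3ty}$. Some draw therefore gives a $(t/4)$-selection for $\Phi^2$. Its parameters satisfy $r'\le100r^2y$, and so $y'\le2y+\ln y+4$.

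Iterating, we obtain a $t_i$-selection for $F^{2^i}$, where $t_i=t_0/4^i$. Since $y_{i+1}\le7y_i$, we have $\ln y_i\le\ln y_0+2i$. Hence
\[
\frac{y_i}{2^i}\le y_0+\sum_{j\ge0}\frac{\ln y_0+2j+4}{2^{j+1}}=O(y_0).
\]
It follows that $t_iy_i=O(n/2^i)$. All these DAGs thus have size at most $2^n\prod_ie^{2t_iy_i}=2^{O(n)}$.

We stop when $t_i=1$, that is, at $l=\sqrt{t_0}$ copies. The list is then an unsatisfiable $\Phi\subseteq F^l$ with $|\Phi|\le e^{y_i}=\tau^{O(l)}$ and $s(\Phi)\le2^{O(n)}$. By (\ref{blocks}), $s(F^k)\le2^{O(n)}\tau^{O(k+l)}$. This is the required bound, because $\tau^l\le\tau^{t_0}\le2^n$.
\end{proof}

\begin{corollary}
\label{law}
Fix $\varepsilon>0$. If $F$ is unsatisfiable, has $n$ variables and $s(F)\ge2^{\varepsilon n}$, then for all $k\ge1$
\[
\log s(F^k)=\Theta\bigl(n+k\log\tau(F)\bigr),
\]
with constants that depend only on $\varepsilon$.
\end{corollary}

For example, Lemma~\ref{random} gives $\tau(R_m)\le16$. Hence $s(R_m^k)=2^{\Theta(m+k)}$, while $s_B(R_m^k)=2^{\Theta(mk)}$. The bound $2^{O(m)}m^k$ given by Lemma~\ref{basic} is superpolynomially larger than the true size when $k=m$.

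\section{Conclusions}
\label{concl}

Of the two properties left open in~\cite{lib}, that of the sum holds exactly for resolution. That of the product cannot be recovered even in a much weaker form. A lower bound on $s(F\cdot H)$ that only uses $s(F),s(H)\ge N$ cannot exceed $O(N\log\log N)$. One that only uses the number $N$ of clauses in the smallest unsatisfiable subsets cannot exceed $O(N\log N)$, even for Horn formulae.

The closest earlier result is equation (\ref{mult}); we know of no earlier study of the resolution size of products. Similar questions have a long history in other models. Deterministic decision trees obey a direct sum theorem~\cite{jks}. Circuits do not: Uhlig~\cite{uhl} showed that several instances of a function of nearly maximal complexity can be computed for about the cost of one. Theorems~\ref{horn} and~\ref{main} give savings of this kind for resolution. The problem of solving one out of several instances, which corresponds to the union, has recently been studied in~\cite{ckms}.

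Several of our tools are borrowed. The common descent in Section~\ref{sechorn} is a version for $k$ parties of the walk through a monotone circuit used by Karchmer and Wigderson~\cite{kw}. The killing of variants in Lemma~\ref{hardH} is a random restriction argument in the style of~\cite{bp,dr}. Replacing a product by a sparse subset of it is the idea behind derandomized graph products~\cite{afwz}. The limit in Theorem~\ref{many} is a direct application of the known asymptotics of covers of products~\cite{mp,lov}, which are also used in communication complexity~\cite{kkn}. What that theorem adds is the bound that is uniform in $n$ and $k$.

Some questions remain. We have not proved any superlinear lower bound, so the least size of a product of two formulae that need $N$ steps is only known to lie between $2N$ and $O(N\log\log N)$. We do not know whether the logarithmic factors in Theorem~\ref{horn} are necessary. Finally, Corollary~\ref{law} does not cover formulae with refutations of size $2^{o(n)}$, and we do not know whether $2^{O(n)}$ can be replaced by $s(F)^{O(1)}$ in Theorem~\ref{many}.

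\end{document}
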